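# How Rare Must Mistakes Be? Overshooting and Power Laws under Evolving Rules in Cournot Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cournot model of Ding, Weidenholzer and Zhang (2025), firms switch between imitation and best response. They err with probability $\varepsilon$ in quantities and $\varepsilon^\eta$ in rules. An interval of outputs survives among imitators if $\eta=1$, but only the Walrasian output does if $\eta>1$. We ask how fast the other outputs disappear. For smooth concave demand, smooth convex costs and mistakes drawn from a positive Lipschitz density, we find the order of their stationary probability, uniformly in $\varepsilon$ and the grid step $\lambda$. Counting mistakes suggests the order $\kappa=\varepsilon^{\min\{\eta-1,1\}}$. At a fixed small distance from the Walrasian output, the true order is $\kappa(\kappa+\lambda)^{\beta-1}$ for an explicit $\beta\in(0,1]$, with an extra logarithm in a borderline case. With at most four firms, $\beta=1$. With linear costs, $n\ge5$ firms and weak inertia, $\beta<1$, and its zero-inertia limit is asymptotic to $2/n$. In sufficiently large industries, $\beta<1$ if the probability of revising output is above a universal constant $\theta^*\approx0.923$, and $\beta=1$ if it is below.

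## 1 Introduction

Long-run equilibrium analysis identifies the outcomes that survive as mistakes vanish. To use such a prediction, one also needs to know how rare mistakes must be for the other outcomes to become negligible. The usual answer counts mistakes on a fixed finite set of actions. In a Cournot market, however, the grid of quantities is a modelling convenience, and we would like an answer that remains valid when it is refined.

We study this question in the model of Ding, Weidenholzer and Zhang (2025), henceforth DWZ. Firms set output by imitation or by myopic best response, and occasionally copy a rule that has performed well. Mistakes have probability $\varepsilon$ in quantities and $\varepsilon^\eta$ in rules. DWZ find a discontinuity. At $\eta=1$, an industry of three or more imitators on a fine grid visits a whole interval of outputs, including the collusive one. At any $\eta>1$, only the Walrasian output survives among imitators.

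Leaving the Walrasian output takes one rule mistake or two action mistakes, while returning takes one action mistake. On a fixed grid the other outputs therefore have weight of order $\kappa=\varepsilon^{\min\{\eta-1,1\}}$. Our main result shows that on fine grids this can be wrong in the exponent. Under mild smoothness assumptions, if the grid step is at most $\kappa$, the weight at a fixed small distance from the Walrasian output has order $\kappa^\beta$, up to a logarithm in one borderline case. The number $\beta\in(0,1]$ is also the Pareto exponent of deviations from that output. It depends only on the number of firms, on inertia in output, and on one curvature ratio.

The mechanism is overshooting. When imitators produce slightly too little, a firm that produces considerably too much may earn the highest profit and be copied. A successful mistake thus multiplies the distance from the Walrasian output by a random factor. If the logarithm of this factor is positive on average, small disturbances are amplified and $\beta<1$.

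This never happens with four or fewer firms. With linear costs and weak inertia it happens for every $n\ge5$, and the effect is large: with twenty firms, $\beta$ approaches about $0.12$ as inertia vanishes. Inertia matters because a quantity that overshoots loses its advantage while it spreads. We solve the resulting takeover problem for large industries. This yields a critical revision probability $\theta^*\approx0.923$ that is the same for all admissible demand and cost functions.

### Related literature

The closest work is DWZ. They characterize the support of the limit distribution by the methods of Kandori, Mailath and Rob (1993) and Young (1993). The observation that successive overshoots can spiral outwards when $n\ge3$ is theirs, and we reuse it in Proposition 1(ii). We ask whether such spirals are typical, and what weight they carry at positive noise.

Vega-Redondo (1997) proved that imitation selects the Walrasian output, and Schenk-Hoppé (2000) revisited the result using random dynamical systems. The selection can be upset by memory (Alós-Ferrer, 2004), by cost asymmetries (Apesteguia et al., 2010), or by a fixed group of best responders (Schipper, 2009). Our estimates need none of these features. They also give the rate of convergence in the pure imitation model. Benaïm, Bravo and Faure (2026) study a different rate, that of occupation measures on a fixed finite state space when noise declines over time.

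Reducing an imitation process to a chain on monomorphic states follows Fudenberg and Imhof (2006), although we need errors that are uniform in the number of actions. That random multiplication produces power laws governed by a moment equation is the idea of Kesten (1973) and Goldie (1991). We do not invoke their theorems, since our process is only approximately multiplicative. Takeover probabilities under anti-coordination have been studied for one-at-a-time updating, for instance by Mobilia and Assaf (2010). Here a positive fraction of firms revises at once.

Section 2 sets out the model, Section 3 presents the results, and Section 4 concludes. Appendix A contains the main proofs, and Appendix B those for large industries.

## 2 The model

### 2.1 The base game

There are $n\ge2$ firms. A firm producing $q$ when total output is $Q$ earns $p(Q)q-c(q)$. Inverse demand satisfies $p'<0$ and $p''\le0$ on $[0,Q_{\max}]$, and $p(Q)=0$ for $Q\ge Q_{\max}$. Costs satisfy $c'>0$, $c''\ge0$ and $c'(0)<p(0)$. We strengthen the smoothness assumed by DWZ: $p$ is $C^3$ on $[0,Q_{\max}]$, and $c$ is $C^3$.

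The Walrasian quantity $q^W$ solves $p(nq^W)=c'(q^W)$. Fix $\bar q\ge Q_{\max}$. Firms choose from a grid $\Gamma=\{0,\lambda,2\lambda,\dots\}\cap[0,\bar q]$ that contains $q^W$.

If $k$ firms produce $q'$ and the others produce $q$, the advantage of the former is
$$\Delta_k(q,q')=p\big(kq'+(n-k)q\big)(q'-q)-c(q')+c(q).$$
For $q<q^W$, the set where $\Delta_1(q,\cdot)>0$ is an interval $(q,h(q))$ with $q^W<h(q)<Q_{\max}$. The interval found by DWZ for $\eta=1$ and $n\ge3$ is $[0,h(0)]$.

### 2.2 The dynamic process

In each period, each firm may revise its rule with probability $\gamma\in(0,1)$, and then its output with probability $\theta\in(0,1)$. All draws are independent.

There are two rules. Under $BR$, a firm chooses a best response in $\Gamma$ to the others' last outputs. Under $IM$, it copies the last output of a most profitable firm, chosen uniformly if there are several.

A firm's *record* is its average profit since its last rule revision, over at most $M$ periods. The state lists the outputs, rules and truncated tenures of the last $M$ periods. Firms may use different criteria for revising rules. Each criterion is a randomized function of the state that obeys the two principles of DWZ.

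**No-Birth.** Only a rule currently in use can be adopted.

**Survival-of-the-Fittest.** The rule of any firm with a highest record is adopted with probability at least $\zeta$.

We take $\zeta>0$ to be independent of the grid and of the noise. This holds, for example, when firms copy a best record in a uniformly drawn sample and break ties uniformly.

### 2.3 Mistakes and the invariant distribution

A firm revising its rule errs with probability $\varepsilon^\eta$, where $\eta\ge1$, and then picks a rule uniformly. A firm revising its output errs with probability $\varepsilon$, and then picks $q\in\Gamma$ with probability proportional to $\psi(q)$. The function $\psi$ is positive and Lipschitz on $[0,\bar q]$.

Let $\mu$ be the invariant distribution. For a set $I$ of quantities, let $\mu[I]$ be the probability that all firms use $IM$ and produce a common quantity in $I$. Put
$$\kappa=\varepsilon^{\min\{\eta-1,\,1\}},\qquad s=\kappa+\lambda .$$
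We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on $p,c,\bar q,\psi,n,\theta,\gamma,M,\zeta$. They do not depend on $\varepsilon$, $\lambda$, $\eta$ or the criteria.

## 3 Results

Suppose all firms imitate, one produces $q'$, and the others produce $q$. Let $\Phi(q,q')$ be the probability that, without further mistakes, all end up producing $q'$. The support of the limit distribution depends only on where $\Phi$ is positive. We need its value.

Write $a=1-\theta$. For $1\le m\le n-1$, the *threshold chain* on $\{0,\dots,n\}$ is absorbed at $0$ and $n$, and otherwise moves as follows:
$$k\mapsto k+\mathrm{Bin}(n-k,\theta)\ \text{ if }k\le m,\qquad k\mapsto\mathrm{Bin}(k,a)\ \text{ if }k>m.$$
It counts the firms using a new quantity that is more profitable exactly when at most $m$ firms use it. Let $\varphi_m$ be its probability of absorption at $n$ from $1$. Then $\varphi_{n-1}=1$. Set $\varphi_0=0$ and
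$$w_m=\varphi_m-\varphi_{m-1},\qquad \sigma=\frac{c''(q^W)}{|p'(nq^W)|},\qquad r_m=\frac{n-m+\sigma/2}{m+\sigma/2}.$$
Finally, define the step function
$$\varphi(u)=\mathbf 1_{(0,1)}(u)+\sum_{m=1}^{n-1}w_m\mathbf 1_{(-r_m,0]}(u).$$
It equals $1$ on $(-r_{n-1},1)$, equals $\varphi_m$ on $(-r_m,-r_{m+1}]$ for $m\le n-2$, and vanishes elsewhere.

**Lemma 1.** *There is $C$ such that, for all small $x\ne0$,*
$$\Phi(q^W+x,\;q^W+ux)=\varphi(u)$$
*for every feasible $u\neq1$ with $\min_m|u+r_m|>C|x|$.*

Near $q^W$, then, a successful mistake multiplies the deviation by a factor whose density is approximately proportional to $\varphi$. The mean logarithm of its absolute value has the sign of
$$\Lambda=\int\varphi(u)\ln|u|\,du=-1+\sum_m w_mr_m(\ln r_m-1).$$
Let $\beta$ be the smallest positive solution of
$$1+\sum_m w_mr_m^{\beta}=\beta\Big(1+\sum_m w_mr_m\Big).\tag{1}$$

**Lemma 2.** *If $\Lambda\le0$, then $\beta=1$. If $\Lambda>0$, then $\beta$ is the unique solution of (1) in $(0,1)$.*

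We can now state the main result.

**Proposition 1.** *There is $\delta>0$ such that the following holds for all sufficiently small $\varepsilon$ and $\lambda$ and all $\eta\ge1$.*

*(i) Uniformly in $0<y\le\delta$,*
$$\mu\big[\,|q-q^W|\ge y\,\big]\asymp
\begin{cases}
\dfrac{\kappa}{s}\Big(\dfrac{s}{s+y}\Big)^{\beta}&\text{if }\Lambda\ne0,\\[3mm]
\dfrac{\kappa}{s+y}\,\ln\Big(2+\dfrac ys\Big)&\text{if }\Lambda=0.
\end{cases}$$

*(ii) Let $n\ge3$, and let $I\subset[0,h(0)]$ be a closed interval of positive length that excludes $q^W$. Then $\mu[I]\asymp\kappa s^{\beta-1}$ if $\Lambda\ne0$, and $\mu[I]\asymp\kappa\ln(2+1/s)$ if $\Lambda=0$. Here the constants and the required fineness of the grid may depend on $I$.*

If $\Lambda<0$, counting mistakes gives the right order on every fine grid. If $\Lambda>0$, the constant it ignores grows like $\lambda^{\beta-1}$. Once $\lambda\le\kappa$, the order becomes $\kappa^\beta$. By part (ii), for $n\ge3$ this is also the order of the time that imitators spend near the collusive output or near the Nash output.

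The intuition is as follows. Disturbances push the industry away from $q^W$ at a rate of order $\varepsilon\kappa$. At distance $y$, successful mistakes arrive at a rate of order $\varepsilon y$. The industry therefore rests for long only after coming within about $s$ of $q^W$. If $\Lambda<0$, the multipliers carry it there. If $\Lambda>0$, it must get there against the drift, and first makes about $s^{\beta-1}$ returns to distant outputs.

**Remark.** If all firms always imitate, as in Vega-Redondo (1997), Proposition 1 holds with $\kappa=\varepsilon$. Under our assumptions, with $\Lambda\neq0$ and $\lambda\le\varepsilon$, the rate in his theorem is thus $\varepsilon^\beta$.

We next ask when $\beta<1$.

**Proposition 2.**

*(i) If $n\le4$, then $\Lambda<0$ for all $p$, $c$ and $\theta$.*

*(ii) If costs are linear and $n\ge5$, then $\Lambda>0$ for $\theta$ close to one. As $\theta\to1$, $\beta$ tends to the solution $\beta_n\in(0,1)$ of $1+(n-1)^\beta=n\beta$. Moreover, $n\beta_n\to2$.*

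| $n$ | 5 | 10 | 20 | 50 |
|---|---|---|---|---|
| $\beta_n$ (rounded) | 0.85 | 0.29 | 0.12 | 0.04 |

With twenty firms and little inertia, reducing the weight of distant outputs on fine grids by one order of magnitude asymptotically takes about eight orders of magnitude in $\kappa$.

For fixed inertia and many firms we need the limits of the $\varphi_m$. For $\theta>1/2$, let $R=R(\theta)>1$ be the solution of
$$\frac{R^R}{(1+R)^{1+R}}=\theta(1-\theta),\qquad\text{and put}\qquad z_c=\frac1{1+R}.$$

**Lemma 3.**

*(i) Let $\theta>1/2$, $n\to\infty$ and $m/n\to z\in(1-\theta,\theta)$. Then*
$$\varphi_m\to\begin{cases}0&\text{if }z<z_c,\\ 1/2&\text{if }z_c<z<1-z_c,\\ 1&\text{if }z>1-z_c.\end{cases}$$

*(ii) Let $\theta\in(0,1)$ and $0<z<\min\{1-\theta,1/4\}$. There is $\xi>0$ such that $\varphi_m\le e^{-\xi n}$ and $\varphi_{n-1-m}\ge1-e^{-\xi n}$ for all large $n$ and all $1\le m\le zn$.*

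In the middle range, the industry swings between the two quantities for so long that it forgets which came first. Each then wins half of the time, even when one is several times further from $q^W$ than the other.

Let $R^*\approx4.68$ be the solution above one of $(R-1)\ln R=R+1$. Define $\theta^*\approx0.923$ by $R(\theta^*)=R^*$.

**Proposition 3.** *Fix $p$, $c$ and $\theta$.*

*(i) If $\theta<\theta^*$, then $\Lambda<0$ for all large $n$.*

*(ii) If $\theta>\theta^*$, then $\Lambda>0$ for all large $n$. As $n\to\infty$, $\beta$ tends to the solution in $(0,1)$ of*
$$2+R^\beta+R^{-\beta}=\beta\,(2+R+R^{-1}),\qquad R=R(\theta).$$

**Example.** The effect of industry size need not be monotone. Take linear costs and $\theta=0.85$. Then $\beta=1$ for $n\le4$ and for all large $n$. For $n=10$, however, $\varphi_m\ge\theta^9$ gives
$$\Lambda\ge-2+0.85^9\,(9\ln9-8)>0.7,$$
so $\beta<1$.

## 4 Conclusion

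The outputs that disappear from the limit distribution at $\eta>1$ can fade much more slowly than a count of mistakes suggests. The frequency of mistakes sets the size $\kappa$ of the disturbance. Imitation of quantities sets the exponent $\beta$ with which it is amplified, whatever criteria firms use to revise their rules.

Our estimates hold up to constants that depend on $n$ and $\theta$. The limits in Propositions 2 and 3 therefore concern the exponent, and are not joint limits with the noise. We also make no claim about outputs during spells of best response. Both matters seem worth further study.

## Appendix A: Main Proofs

We measure quantities by their deviation $x=q-q^W$, and regard $\Phi$, $\Delta_k$ and $\psi$ as functions of deviations. The letters $C$ and $\xi$ denote large and small positive constants that may change from line to line.

### A.1 Takeovers

For $x'\ne x$, write $\Delta_k=(x'-x)S_k$, where
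$$S_k(x,x')=p\big(nq^W+kx'+(n-k)x\big)-\int_0^1c'\big(q^W+x+v(x'-x)\big)\,dv.$$
The function $S_k$ is nonincreasing in $x'$. It is positive if $x,x'\le0$ and negative if $x,x'\ge0$. Also, $\Phi$ depends only on the signs of $\Delta_1,\dots,\Delta_{n-1}$. This gives three facts.

- **(F1)** $\Phi(x,\cdot)$ is a step function with a number of steps bounded in terms of $n$.
- **(F2)** $\Phi(0,x')=0$ for $x'\ne0$.
- **(F3)** If $x\ne0$ and $x'/x\in[0,1)$, then all $\Delta_k>0$ and $\Phi(x,x')=1$.

**Proof of Lemma 1.** Taylor's theorem gives
$$S_k=-|p'(nq^W)|\,(k+\sigma/2)(x'+r_kx)+O(x^2+x'^2).$$
Evaluate this at $x'=-r_kx\pm Cx^2$ and use monotonicity. For small $x$, $S_k$ is positive to the left of these two points and negative to their right. Outside the exceptional set, therefore, $\Delta_k(x,ux)$ is positive if $-r_k<u<1$ and negative otherwise.

The $r_k$ decrease in $k$. For $-r_m<u<-r_{m+1}$, the number of firms at $ux$ thus follows the threshold chain with threshold $m$. For the remaining $u$, all $\Delta_k$ have the same sign, and $\Phi$ is $0$ or $1$ as claimed. ∎

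**Proof of Lemma 2.** For $\alpha<1$, let
$$\Psi(\alpha)=\int\varphi(u)\big(|u|^{-\alpha}-1\big)\,du.$$
Equation (1) says $\Psi(1-\beta)=0$. The function $\Psi$ is strictly convex, with $\Psi(0)=0$, $\Psi'(0)=-\Lambda$ and $\Psi(\alpha)\to\infty$ as $\alpha\to1$. It has one zero in $(0,1)$ if $\Lambda>0$, and none otherwise. ∎

Define the operator
$$\mathcal Lg(x)=\int\psi(x')\,\Phi(x,x')\,\big(g(x')-g(x)\big)\,dx',$$
where the integral runs over $[-q^W,\bar q-q^W]$. Normalize $\psi$ to equal one at the Walrasian quantity. Substituting $x'=ux$ and applying Lemma 1 gives, as $x\to0$ and for fixed $\alpha<1$,
$$\mathcal L\big[|\cdot|^{-\alpha}\big](x)=|x|^{1-\alpha}\big(\Psi(\alpha)+O(|x|)\big),\qquad \mathcal L\big[\ln|\cdot|\big](x)=|x|\big(\Lambda+O(|x|)\big).\tag{A.1}$$

### A.2 An approximate balance equation

Let $\mathcal I$ and $\mathcal B$ be the sets of states in which all firms currently use $IM$ and $BR$, respectively. Let $\mathcal A\subset\mathcal I$ consist of the states in which all current outputs agree. On $\mathcal A$, write $X$ for the common deviation. Let $\tau\ge1$ be the time of the next visit to $\mathcal A$.

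**Lemma 4.** *We have $\mu(\mathcal A)\gtrsim1$. Moreover, there is $\delta_0>0$ such that $\Pr_\omega(|X_\tau|\ge\delta_0)\gtrsim\varepsilon\kappa$ for every $\omega\in\mathcal A$ with $|X|\le\delta_0$.*

**Proof.** Any prescribed pattern of revision opportunities over a bounded number of periods occurs, without mistakes, with probability at least $\xi$. We use this repeatedly.

Let $b$ be the best response on $\mathbb R_+$. Where $b>0$, its slope is $-(p'+bp'')/(2p'+bp''-c'')$. Hence $b$ is Lipschitz with a constant $\ell<1$. Profit is single-peaked, so best responses on the grid lie within $\lambda$ of $b$. Set
$$\delta_0=\frac{q^W-b\big((n-1)q^W\big)}{2n}\in\Big(0,\frac{q^W}4\Big].$$
Call a quantity *distant* if it is at least $\delta_0$ from $q^W$.

*Step 1: leaving $\mathcal B$.* Start in $\mathcal B$ and let all firms best respond simultaneously. If the largest difference between two outputs was $d$, it becomes at most $\ell d+2\lambda$. For small $\lambda$, a bounded number of repetitions makes it at most $\delta_0$. If some output is then not distant, all outputs lie within $2\delta_0$ of $q^W$. After one more repetition, all are at most
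$$b\big((n-1)q^W\big)+2(n-1)\delta_0+\lambda\le q^W-\delta_0.$$
Either way, we reach a profile of distant outputs.

Now let a most profitable firm switch to $IM$ by mistake, and let nothing else change for $M$ periods. This firm then has a highest record. With probability at least $\xi$, all firms next adopt $IM$ and copy its output.

Adding idle periods if necessary, we obtain a constant $L$ and an event of probability at least $\xi\varepsilon^\eta$. On this event a rule mistake occurs, the first visit to $\mathcal A$ is distant, and the process is in $\mathcal A$ at time $L$.

*Step 2: the first visit to $\mathcal A$.* Let $\pi_*$ be the minimum over $\mathcal B$ of the probability that the first visit to $\mathcal A$ is distant. Without a rule mistake, No-Birth keeps the process in $\mathcal B$. Therefore
$$\pi_*\ge\xi\varepsilon^\eta+(1-nL\varepsilon^\eta)\pi_*,$$
so $\pi_*\gtrsim1$.

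*Step 3: leaving the neighbourhood of $q^W$.* Start in $\mathcal A$ with $|X|\le\delta_0$. Let one firm switch to $BR$ by mistake, and let nothing else change for $M$ periods. All records are then equal, so all firms adopt $BR$ with probability at least $\xi$. By Step 2, $\Pr_\omega(|X_\tau|\ge\delta_0)\gtrsim\varepsilon^\eta$.

Alternatively, let one firm err to an output in $[q^W/4,q^W/2]$, and another simultaneously to an output in $[Q_{\max}-q^W/4,Q_{\max}]$. The price is zero. The first firm has the strictly lowest output, and hence the highest profit. If all firms now revise their output, they copy it. This has probability $\gtrsim\varepsilon^2$. The second claim follows because $\max\{\varepsilon^\eta,\varepsilon^2\}=\varepsilon\kappa$.

*Step 4: the weight of $\mathcal A$.* Under $\mu$, the $L$-period flows into and out of $\mathcal I$ are equal. Step 1 gives $\xi\varepsilon^\eta\mu(\mathcal B)\le nL\varepsilon^\eta\mu(\mathcal I)$. From any state, all firms adopt the rule of one fittest firm with probability at least $\xi$, so $\mu(\mathcal I)+\mu(\mathcal B)\gtrsim1$. From $\mathcal I$, the next state is in $\mathcal A$ with probability at least $\xi$. Thus $\mu(\mathcal A)\gtrsim\mu(\mathcal I)\gtrsim1$. ∎

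Let $\nu$ be the law of $X$ under $\mu(\cdot\mid\mathcal A)$, and let $T(y)=\nu(|x|\ge y)$. By Lemma 4 it suffices to estimate $\nu$.

Put $Z=\lambda\sum_\Gamma\psi\asymp1$. For $\omega\in\mathcal A$ with deviation $x$, define
$$Dg(\omega)=\frac{Z}{n\theta\varepsilon}\,\mathbb E_\omega\big[g(X_\tau)-g(x)\big].$$
The measure $\mu(\cdot\mid\mathcal A)$ is invariant for the process observed on $\mathcal A$. Hence, for every $g$,
$$\mathbb E_{\mu(\cdot\mid\mathcal A)}[Dg]=0.\tag{A.2}$$

**Lemma 5.** *Uniformly over functions $g$ with values in $[0,1]$ that are monotone in $|x|$,*
$$|Dg(\omega)-\mathcal Lg(x)|\lesssim\kappa+\lambda\mathbf 1_{\{x\ne0\}},\tag{A.3}$$
$$\Big|\int\mathcal Lg\,d\nu\Big|\lesssim\kappa.\tag{A.4}$$
*Moreover, for $0<y\le\delta_0$,*
$$\frac{\kappa}{s+y}\lesssim T(y)\lesssim\frac\kappa s.\tag{A.5}$$

**Proof.** If no mistake occurs in the first period, then $\tau=1$ and $X_\tau=x$. A rule mistake, or two action mistakes, occur in that period with probability $O(\varepsilon\kappa)$. A single action mistake, and no other mistake, occurs with probability $n\theta\varepsilon(1+O(\varepsilon))$.

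After a single action mistake, each mistake-free period returns the process to $\mathcal A$ with probability at least $\xi$. The conditional probability of a further mistake by time $\tau$ is therefore $O(\varepsilon)$. Since $\varepsilon\le\kappa$,
$$Dg(\omega)=\lambda\sum_{x'}\psi(x')\Phi(x,x')\big(g(x')-g(x)\big)+O(\kappa).$$
By (F1), the summand has uniformly bounded variation in $x'$. The Riemann sum thus differs from $\mathcal Lg(x)$ by $O(\lambda)$. By (F2), both vanish at $x=0$. This proves (A.3).

Take $g=\mathbf 1_{\{0\}}$. Then $Dg\ge-C\kappa$ at $x=0$. Elsewhere $Dg\ge\xi\lambda$, since by (F3) one mistake to $q^W$ can be copied by all firms at once. By (A.2), $\nu(x\ne0)\lesssim\min\{1,\kappa/\lambda\}\asymp\kappa/s$. This is the upper bound in (A.5). Averaging (A.3) now gives (A.4).

Finally take $g=\mathbf 1_{\{|x|<y\}}$. Lemma 4 gives $Dg\le-\xi\kappa$ for $|x|<y$, and (A.3) gives $Dg\le C(y+s)$ elsewhere. By (A.2),
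$$\xi\kappa\big(1-T(y)\big)\le C(y+s)T(y),$$
which yields the lower bound in (A.5). ∎

### A.3 Proof of Proposition 1

**Part (i).** For $y$ at most a constant multiple of $s$, the claim is (A.5). We may therefore assume $s\le y\le\delta$.

**Case 1: $\Lambda<0$.** Choose $\chi>0$ with $\Psi(-\chi)<0$, and let $g(x)=\min\{1,(|x|/y)^\chi\}$. For $0<|x|<y$ and small $\delta$, (A.1) gives
$$\mathcal Lg(x)\le y^{-\chi}\mathcal L\big[|\cdot|^\chi\big](x)\le0.$$
Also $\mathcal Lg(0)=0$. For $|x|\ge y$, the function $g$ is at its maximum, and (F3) gives $\mathcal Lg(x)\le-\xi y$. By (A.4), $yT(y)\lesssim\kappa$. The matching lower bound is in (A.5).

**Case 2: $\Lambda\ge0$.** Let $\alpha=1-\beta\in[0,1)$, and define
$$F(z)=\int_z^1v^{-1-\alpha}dv,\qquad J(y)=F(s/2)-F(y).$$
For $y\ge s$, we have $J(y)\asymp s^{-\alpha}$ if $\alpha>0$, and $J(y)=\ln(2y/s)$ if $\alpha=0$. We must therefore show
$$y^\beta T(y)\asymp\kappa J(y).\tag{A.6}$$

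*Step 1: a proxy for the tail.* For $x\neq0$, let $e(x)=\mathcal L[F(|\cdot|)](x)$. The leading term in (A.1) vanishes, because either $\alpha>0$ and $\Psi(\alpha)=0$, or $\alpha=\Lambda=0$. Away from zero, $e$ is bounded. Hence
$$|e(x)|\lesssim|x|^{1+\beta}.$$
Put $F_y(x)=F(\max\{|x|,y\})$ and
$$d_y=e\,\mathbf 1_{\{|x|\ge y\}}-\mathcal LF_y,\qquad K(y)=\int d_y\,d\nu.$$
For $|x|\ge y$,
$$d_y(x)=\int_{|x'|<y}\psi(x')\Phi(x,x')\big(F(|x'|)-F(y)\big)dx'\asymp y^\beta.$$
Here we used (F3) and $\int_0^y(F(z)-F(y))\,dz=y^\beta/\beta$.

For $|x|<y$,
$$d_y(x)=\int\psi(x')\Phi(x,x')\big(F(y)-F_y(x')\big)dx'\ge0.$$
Let $\rho=2r_1\ge2$. By Lemma 1 and (F2), $\Phi(x,x')=0$ when $x$ is small and $|x'|>\rho|x|$. So for small $y$ the last integral is $O(y^\beta)$, and it vanishes if $|x|<y/\rho$. Consequently,
$$y^\beta T(y)\lesssim K(y)\lesssim y^\beta T(y/\rho).\tag{A.7}$$

*Step 2: comparing scales.* The function
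$$g_y=\frac{F_y-F_{2y}}{F(y)-F(2y)}$$
is monotone in $|x|$. It equals $1$ for $|x|\le y$ and $0$ for $|x|\ge2y$. By definition,
$$K(2y)-K(y)=\big(F(y)-F(2y)\big)\int\mathcal Lg_y\,d\nu-\int_{y\le|x|<2y}e\,d\nu.$$
Let $y_i=2^iy_0$ and $y=y_j$. Summing over $i<j$ gives
$$K(y)=K(y_0)+\sum_{i<j}\big(F(y_i)-F(y_{i+1})\big)\int\mathcal Lg_{y_i}\,d\nu+O\big(E(y)\big),\tag{A.8}$$
where $E(y)=\int_0^yz^\beta T(z)\,dz$.

*Step 3: the upper bound.* For a small constant $\delta_1\le\delta_0/2$, let
$$W=\sup_{s\le y\le\delta_1}\frac{y^\beta T(y)}{\kappa J(y)}<\infty.$$
The function $J$ is increasing, and $J(y)\gtrsim s^{-\alpha}$ for $y\ge s$. Using (A.5) for $z<s$, we obtain
$$E(y)\lesssim(1+W)\,\kappa\,yJ(y).$$
Given $y\in[s,\delta_1]$, choose $y_0\in[s,2s)$ in (A.8). By (A.5) and (A.7), $K(y_0)\lesssim\kappa s^{-\alpha}$. By (A.4), the sum in (A.8) is $O(\kappa J(y))$. Thus
$$W\le C\big(1+\delta_1(1+W)\big),$$
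with $C$ independent of $\delta_1$. Fixing $\delta_1$ small gives $W\lesssim1$.

*Step 4: the lower bound.* For $\rho s\le y\le\delta_1$, Step 3 implies
$$T(y/\rho)\lesssim\frac\kappa s\Big(\frac sy\Big)^\beta\ln\frac{2y}s.\tag{A.9}$$
If $|x|<y/\rho$, then $\mathcal Lg_y(x)=0$, while $Dg_y\le-\xi\kappa$ by Lemma 4. Elsewhere $Dg_y\le\mathcal Lg_y+Cs$ by (A.3). So (A.2) yields
$$\int\mathcal Lg_y\,d\nu\ge\xi\kappa\big(1-T(y/\rho)\big)-Cs\,T(y/\rho).$$
By (A.9), there is a constant $C_0\ge\rho$ such that the right side is $\gtrsim\kappa$ whenever $C_0s\le y\le\delta_1$.

For $4C_0s\le y\le\delta_1$, apply (A.8) with $y_0\in[C_0s,2C_0s)$. Since $K(y_0)\ge0$,
$$K(y)\ge\xi\kappa\big(F(2C_0s)-F(y)\big)-C\kappa\,yJ(y).$$
In this range $F(2C_0s)-F(y)\gtrsim J(y)$. Hence $K(y)\gtrsim\kappa J(y)$ for $4C_0s\le y\le\delta_2$, where $\delta_2\le\delta_1$ is a small constant.

Take $\delta=\delta_2/\rho$. Applying (A.7) at $\rho y$ gives the lower bound in (A.6) for $4C_0s\le y\le\delta$. Smaller $y$ are covered by (A.5). This proves part (i).

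**Part (ii).** The upper bound follows from part (i). For the lower bound, we return to quantities and use the spiral argument of DWZ.

For $q\ne q^W$, let $O(q)$ be the set of quantities reachable from $q$ in finitely many steps with $\Delta_1>0$. By (F3) and continuity, it contains a neighbourhood of $q^W$. Let $q_*=\inf O(q)<q^W$. By continuity again, $(q_*,h(q_*))\subset O(q)$.

Write $h=h(q_*)$. The price $p(h+(n-1)q_*)$ equals $(c(h)-c(q_*))/(h-q_*)$, which is positive. For $n\ge3$, the price $p(q_*+(n-1)h)$ is strictly lower, so $\Delta_1(h,q_*)>0$. If $q_*>0$, continuity would give a point of $O(q)$ below $q_*$. Hence $q_*=0$, and $O(q)\supset(0,h(0))$.

Every $q\ne q^W$ therefore lies in the first of finitely many relatively open intervals $I_0,\dots,I_j$, with $I_j\subset I$ and $\Delta_1>0$ on each $I_i\times I_{i+1}$. Take $g=\mathbf 1_{I_{i+1}}$. For small $\lambda$, we have $Dg\ge\xi$ on $I_i$, since one mistake into $I_{i+1}$ can be copied by all firms at once. Also $Dg\ge-C$ on $I_{i+1}$, and $Dg\ge0$ elsewhere. By (A.2), $\nu(I_{i+1})\gtrsim\nu(I_i)$.

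Finitely many intervals $I_0$ cover the compact set $\{|q-q^W|\ge\delta\}$. Thus $\nu(I)\gtrsim T(\delta)$, and part (i) completes the proof. ∎

**Proof of the Remark.** Without rule revision, $\mu(\mathcal I)=1$. Lemma 4 holds with $\kappa=\varepsilon$, by the path with two action mistakes. The rest of the argument is unchanged. ∎

### A.4 Proof of Proposition 2

(i) For $n\le4$, we have $r_1\le3$ and $r_{n-1}=1/r_1\ge1/3$. So $\varphi=1$ on $(-1/3,1)$, and $\varphi=0$ outside $(-3,1)$. Since $0\le\varphi\le1$,
$$\Lambda\le\int_{-1/3}^1\ln|u|\,du+\int_1^3\ln u\,du=\frac{8\ln3-10}3<0.\tag{A.10}$$

(ii) With linear costs, $r_1=n-1$. Since $\varphi_m\ge\theta^{n-1}$, we have $\varphi\to\mathbf 1_{(-(n-1),1)}$ as $\theta\to1$. Hence
$$\Lambda\to(n-1)\big(\ln(n-1)-1\big)-1,$$
which is positive for $n\ge5$. The functions $\Psi$ converge pointwise to a strictly convex function that changes sign at $1-\beta_n$. Their zeros in $(0,1)$ therefore converge to $1-\beta_n$.

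Finally, at $\beta=v/n$, the expression $1+(n-1)^\beta-n\beta$ tends to $2-v$ as $n\to\infty$. This gives $n\beta_n\to2$. ∎

## Appendix B: Large Industries

In this appendix constants do not depend on $n$. On $\{0,\dots,n\}$, let $U(k,\cdot)$ be the law of $k+\mathrm{Bin}(n-k,\theta)$, and let $V(k,\cdot)$ be the law of $\mathrm{Bin}(k,a)$.

### B.1 Proof of Lemma 3(i)

*Step 1: reversing time.* For $j\le k$, direct calculation gives
$$\binom nj a^j\,U(j,k)=\binom nk a^{n-k}\,V(k,j).\tag{B.1}$$
For $0<j<n$, let $G(j)$ be the expected number of visits to $j$ by the threshold chain started at $1$. For $0\le k\le n$, define
$$g^+(k)=\frac{\sum_{j=1}^mG(j)U(j,k)}{\binom nk a^{n-k}},\qquad g^-(k)=\frac{\sum_{j=m+1}^{n-1}G(j)V(j,k)}{\binom nk a^k}.$$
Then $g^+(n)=\varphi_m$ and $g^-(0)=1-\varphi_m$. Moreover,
$$G(j)=\mathbf 1_{\{j=1\}}+\binom nj\big(a^{n-j}g^+(j)+a^jg^-(j)\big).$$
Substituting this and using (B.1), we obtain
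$$\begin{aligned}
g^+(k)&=\frac{V(k,1)}{na}+\sum_{j=1}^mV(k,j)g^-(j)+B^+(k),\\
g^-(k)&=\sum_{j=m+1}^{n-1}U(k,j)g^+(j)+B^-(k),
\end{aligned}\tag{B.2}$$
where
$$B^+(k)=\sum_{j=1}^mV(k,j)a^{n-2j}g^+(j),\qquad B^-(k)=\sum_{j=m+1}^{n-1}U(k,j)a^{2j-n}g^-(j).$$

*Step 2: bounding the remainders.* Let $W\ge1/2$ be the largest value of $g^+$ and $g^-$. Fix $\rho<1$ with $\rho>\theta$ and $\rho\theta>1/2$. For $k\le j\le\rho\theta n$,
$$\frac{U(k,j)}{U(0,j)}=\theta^{-k}\prod_{i=0}^{k-1}\frac{j-i}{n-i}\le\rho^k.$$
For $j>\rho\theta n$, we have $a^{2j-n}\le e^{-\xi n}$. Since $B^-(0)\le g^-(0)\le1$, it follows that
$$B^-(k)\le\rho^k+e^{-\xi n}W.$$
By symmetry, $B^+(k)\le\rho^{n-k}+e^{-\xi n}W$.

Now extend the two sums in (B.2) to all $j$. Because $a<z<\theta$, Hoeffding's inequality shows that the added terms on the other side of $m$ total at most $e^{-\xi n}W$. The remaining terms, $j=0$ and $j=n$, are at most $\theta^k$ and $\theta^{n-k}$, respectively. Also $V(k,1)/(na)\le2\theta^k$. Therefore
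$$\begin{aligned}
|g^+-Vg^--B^+|(k)&\le3\theta^k+e^{-\xi n}W,\\
|g^--Ug^+-B^-|(k)&\le\theta^{n-k}+e^{-\xi n}W.
\end{aligned}\tag{B.3}$$
In particular, the equations $g^+=Vg^-$ and $g^-=Ug^+$ hold at $k$ with error at most $3(\rho^k+\rho^{n-k})+2e^{-\xi n}W$.

*Step 3: iteration.* The chain that alternates $V$ and $U$ counts the ones among $n$ independent bits. A $V$-step resets each bit to zero with probability $\theta$, and a $U$-step resets it to one with probability $\theta$.

After two or more steps, each bit equals one with probability in $[\theta a,1-\theta a]$. From then on, the expectation of $\rho^k+\rho^{n-k}$ is exponentially small. After $2n$ steps, all bits have been reset except with probability at most $na^{2n}$.

Let $v=((VU)^ng^+)(n)$. Iterating the approximate equations $2n$ times from $g^+$, or $2n+1$ times from $g^-$, gives
$$|g^\pm(k)-v|\le12+o(W)\quad\text{uniformly in }k.\tag{B.4}$$
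The constant $12$ bounds the first two errors. When the iteration starts at $m$ or $m+1$, these are exponentially small as well, so
$$g^+(m)=v+o(W),\qquad g^-(m+1)=v+o(W).\tag{B.5}$$
For $g^+(n)$ and $g^-(0)$, use (B.3) in the first step. The next state has law $\mathrm{Bin}(n,a)$ or $\mathrm{Bin}(n,\theta)$, so the second error is again exponentially small. Hence
$$\varphi_m=v+B^+(n)+o(W),\qquad1-\varphi_m=v+B^-(0)+o(W).\tag{B.6}$$
In particular, $v\le1+o(W)$. Then (B.4) gives $W\le13+o(W)$. So $W$ is bounded, and every $o(W)$ is $o(1)$.

*Step 4: the three cases.* We have
$$B^-(0)=\sum_{j=m+1}^{n-1}\binom nj(\theta a)^jg^-(j),\qquad B^+(n)=\sum_{j=1}^m\binom nj(\theta a)^{n-j}g^+(j).$$
Let $H(y)=-y\ln y-(1-y)\ln(1-y)$. For $y=j/n$,
$$\binom nj(\theta a)^j=\exp\big(n[H(y)+y\ln(\theta a)]+O(\ln n)\big).$$
The ratio $H(y)/y$ is strictly decreasing, and equals $-\ln(\theta a)$ at $y=z_c<1/2$. Thus $B^-(0)\to0$ if $z>z_c$, and $B^+(n)\to0$ if $z<1-z_c$. When both conditions hold, (B.6) gives $\varphi_m\to1/2$.

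If $z<z_c$, the coefficient of $g^-(m+1)$ in $B^-(0)$ diverges, whereas $B^-(0)\le1$. Hence $g^-(m+1)\to0$. By (B.5), $v\to0$, and by (B.6), $\varphi_m\to0$. If $z>1-z_c$, the same argument applied to $g^+(m)$ gives $\varphi_m\to1$. ∎

### B.2 Proof of Lemma 3(ii)

We bound the probability of absorption at $n$ from any state in $\{1,\dots,n-1\}$. The second inequality then follows by exchanging the two quantities.

For $1\le k\le m$, let $E_k$ be the probability that the chain, started at $k$, spends the next two periods in $\{m+1,\dots,n-1\}$ and then moves to $0$. We claim that, for large $n$,
$$E_k\ge e^{\xi n}\theta^{n-k}.\tag{B.7}$$
This suffices. If $G(k)$ denotes expected visits from the given initial state, the probability of absorption at $n$ is
$$\sum_{k=1}^mG(k)\theta^{n-k}\le e^{-\xi n}\sum_{k=1}^mG(k)E_k\le e^{-\xi n}.$$
The last step holds because absorption at $0$ occurs at most once.

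Starting from $k$, condition on $m-k$ specified firms switching in the first period. The next state then has law $U(m,\cdot)$. Hence $E_k\ge\theta^{m-k}E_m$, and we need only prove (B.7) for $k=m$.

Let $Y$ be the result of applying $U$ and then $V$ to $m$. It is the sum of independent variables $\mathrm{Bin}(m,a)$ and $\mathrm{Bin}(n-m,\theta a)$. Allowing for absorption at $n$ in the first step,
$$E_m\ge\mathbb E[\theta^Y;\,Y>m]-\theta^{n-m}.$$

If $a>1/3$, then $m\le n/4$ gives $\mathbb EY-m\ge\theta(3a-1)n/4$ and $\mathbb EY<n/2$. By Chebyshev's inequality, $m<Y\le0.6n$ with probability tending to one. Since $n-m\ge0.75n$, (B.7) follows.

If $a\le1/3$, fix $0<\delta<\min\{a-z,1/6\}$ and consider the event $|Y-an|\le\delta n$. Its probability tends to one under the law in which all $n$ trials succeed with probability $a$. Bounding relative entropy by the $\chi^2$ divergence in each trial, the relative entropy of that law with respect to the true one is at most
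$$\frac{na^3}{\theta(1-\theta a)}\le\frac{3an}{14}.$$
By the entropy inequality, the event has true probability at least $\exp(-3an/14-o(n))$. On it, $Y>m$ and $n-m-Y\ge(5/12-\delta)n\ge n/4$. Since $\ln(1/\theta)\ge a$,
$$\mathbb E[\theta^Y;\,Y>m]\ge\theta^{n-m}\exp\Big(\frac{an}4-\frac{3an}{14}-o(n)\Big).$$
This proves (B.7). ∎

### B.3 Proof of Proposition 3

For fixed $p$ and $c$, the ratio $\sigma$ is bounded in $n$, and $1+r_m=(n+\sigma)/(m+\sigma/2)$. For fixed $u<0$, therefore, $\varphi(u)=\varphi_m$ with $m/n\to1/(1+|u|)$.

Fix $z$ as in Lemma 3(ii). For large $n$, that lemma gives $\varphi\le e^{-\xi n}$ on $u\le-2/z$. Also $\varphi$ vanishes for $u\le-(n-1)$. This region contributes $o(1)$ to $\Lambda$, and to $\Psi(\alpha)$ for $\alpha\in[0,1)$. On the remaining bounded interval we can use dominated convergence.

If $\theta<3/4$, Lemma 3(ii) shows that $\varphi\to0$ on $u<-3$ and $\varphi\to1$ on $(-1/3,1)$. The bound (A.10) then applies to $\limsup\Lambda$, which is negative.

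If $\theta\ge3/4$, the two parts of Lemma 3 cover every limit of $m/n$ except $a$, $\theta$, $z_c$ and $1-z_c$. Moreover $a<z_c$, because
$$H(a)+a\ln(\theta a)=(\theta-a)\ln(1/\theta)>0.$$
Hence, almost everywhere,
$$\varphi\to\mathbf 1_{(-1/R,\,1)}+\tfrac12\,\mathbf 1_{(-R,\,-1/R)}.$$
Integration gives
$$\Lambda\to\frac{R+1}{2R}\big((R-1)\ln R-(R+1)\big).$$
The function $R(\theta)$ is increasing, and so is $(R-1)\ln R/(R+1)$ for $R>1$. The limit therefore has the sign of $\theta-\theta^*$.

Finally, for each $b\in(0,1)$,
$$\Psi(1-b)\to\frac{2+R^b+R^{-b}}{2b}-\frac{2+R+R^{-1}}2.$$
When $\theta>\theta^*$, the limit changes sign at its unique zero in $(0,1)$, by the argument of Lemma 2. Thus $\beta$ converges to that zero. ∎
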